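# A NOTE ON ACTIVE LEARNING WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove that, under every distribution, almost every member of a semialgebraic (more generally, o-minimal) hypothesis class with $m$ parameters has limiting disagreement coefficient at most $2m$. The constant is optimal, and the regularity conditions of [Fri09, Mah11] are not needed.

We improve the result of [Mah11] on the limiting disagreement coefficient. For a smooth $m$-parameter class, a smooth density and a suitably non-degenerate target, [Fri09] bounds this coefficient by $2m^{3/2}$, and [Mah11] bounds it by $2\sqrt{\frac{\pi}{2(1-1/m)}}\,m$. We obtain the optimal bound $2m$. Our main result, Theorem 2, is that for o-minimal classes this bound holds at almost every target under an *arbitrary* distribution, with no smoothness, transversality or non-degeneracy assumption. The earlier bounds known to us restrict the distribution even for halfspaces (see e.g. [BL13, WHE15]), and the supremum over all distributions and targets is already infinite for halfplanes [HY15].

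The constant comes from the following consequence of Auerbach's lemma. It is the classical bound on the 1-summing norm of an $m$-dimensional space, and we do not claim it as new.

**Proposition 1.** *If $V\subseteq\mathbb R^m$ is finite and $K\subseteq\mathbb R^m$ is an origin-symmetric convex body, then*

$$\sum_{v\in V}\sup_{z\in K}|v^tz|\;\le\;m\,\sup_{z\in K}\sum_{v\in V}|v^tz|.\tag{1}$$

**Proof :**
(Proposition 1) Choose $z_1,\dots,z_m\in K$ maximizing $|\det(z_1,\dots,z_m)|$. By Cramer's rule every $z\in K$ has coordinates in $[-1,1]$ in this basis. Hence $\sup_K|v^tz|\le\sum_i|v^tz_i|$, and we sum over $v$. ∎

Substituting (1) for Proposition 1 of [Mah11] gives $2m$ at every target covered there. For an arbitrary distribution, however, the distance between hypotheses need not have a first-order expansion in the parameters, so a different argument is required.

Call a set or map *tame* if it is definable in a fixed o-minimal expansion of the real field. A *tame class with $m\ge1$ parameters* is a family $\mathcal C=\{h_w:w\in W\}$ of classifiers $X\to\{0,1\}$ such that $X\subseteq\mathbb R^n$, $W\subseteq\mathbb R^m$ and $(x,w)\mapsto h_w(x)$ are tame. Examples are polynomial threshold functions of fixed degree, decision trees of fixed size, and ReLU or sigmoid networks of fixed architecture.

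Given a Borel probability measure $P$ on $X$, we view $\mathcal C$ inside $L_1(P)$, with distance $d(g,h)=P(g\ne h)$ and $m$-dimensional Hausdorff measure $\mathcal H^m$. For a finite set $J$ of classifiers, let $\Delta(J)$ be the probability that they do not all agree. For an infinite set, take the supremum over its finite subsets. The limiting form of the coefficient of [Han07] is

$$\theta(h)=\lim_{r\to0}\frac{\Delta(B(h,r))}{r},\qquad B(h,r)=\{g\in\mathcal C:d(g,h)<r\}.$$

Thus the disagreement region is an essential union. This is necessary in our generality, since otherwise altering each classifier at a single point could make the region all of $X$. For halfspaces the ordinary union gives the same limit, because a small shift makes any label strict and a union of open sets has a countable subcover.

**Theorem 2.** *Let $\mathcal C$ be a tame class with $m$ parameters and let $P$ be any distribution. Then for $\mathcal H^m$-almost every $h\in\mathcal C$ the limit $\theta(h)$ exists and $\theta(h)\le2m$.*

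For degenerate problems $\mathcal H^m(\mathcal C)$ can be zero, and the theorem is then empty. The corollary below gives two concrete readings of "almost every". Remark 9 shows that exceptional targets do occur.

**Corollary 3.** *(a) Let $\mathcal C$ be the affine halfspaces of $\mathbb R^m$, and let $P$ give every hyperplane probability zero. If the boundary of $h$ passes through $m$ independent samples from $P$, then $\theta(h)\le2m$ almost surely.*

*(b) Let $\mathcal C$ be tame, let $X$ be open, and let $P$ have a measurable density that is positive almost everywhere on $X$. If $w\mapsto h_w\in L_1(P)$ is injective, then $\theta(h_w)\le2m$ for Lebesgue-almost every $w$.*

Injectivity in (b) can always be arranged. For such $P$ the relation $d(h_w,h_{w'})=0$ is tame, so it has a tame set of representatives, of some dimension $k\le m$. If $k\ge1$, we may identify this set with a subset of $\mathbb R^k$, and (b) gives the bound $2k$ almost everywhere on it.

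In outline, we use quantiles of $P$ as new parameters (Lemma 7) and differentiate in them, so that (1) applies to any bounded number of hypotheses near the target (Lemma 8). A sampling inequality (Lemma 6) then shows that boundedly many hypotheses account for nearly all of the disagreement region. We rely on three groups of known facts.

**(F1)** (See [vdD98, DM96].) Tame sets split into finitely many connected $C^2$ cells, uniformly in families, and each cell is tamely homeomorphic to an open subset of some $\mathbb R^e$. Tame maps are piecewise $C^2$, and choices from tame families can be made tamely. Countable tame sets are finite, of bounded size within a family. Dimension obeys the fibre formula and $\dim(\overline Y\setminus Y)<\dim Y$; negative dimension means empty. A tame set of dimension at most $e$ is an $e$-dimensional $C^1$ manifold near each of its points outside a tame set of dimension less than $e$. The critical values of a tame $C^1$ map into $\mathbb R^m$ form a set of dimension less than $m$.

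**(F2)** For a finite Borel measure $\mu$ on a separable metric space, put

$$\operatorname{den}(\mu,h)=\limsup_{r\to0}r^{-m}\mu\{g:d(g,h)<r\},\qquad I_\rho(\mu,h)=\rho^{-m}\int e^{-d(g,h)/\rho}\,\mu(dg).$$

For Borel $A$ and $t>0$ we have $\mathcal H^m\{h\in A:\operatorname{den}(\mu,h)>t\}\le C_m\mu(A)/t$ [Fed69, 2.10.19]. Hence the following hold $\mathcal H^m$-almost everywhere: $\operatorname{den}(\mu,\cdot)$ is finite; it vanishes on any given $\mu$-null set; and $\inf_k\operatorname{den}(\mu_k,\cdot)=0$ if the total masses of the $\mu_k$ tend to zero. Integrating over level sets gives

$$\limsup_{\rho\to0}I_\rho(\mu,h)\le m!\,\operatorname{den}(\mu,h).\tag{2}$$

**(F3)** (See [Kir94, AK00].) Up to an $\mathcal H^m$-null set, a Lipschitz image of a compact subset of $\mathbb R^m$ is a countable union of bi-Lipschitz images of compact subsets of $\mathbb R^m$. If $G_1,G_2,\dots:\mathbb R^m\to\mathbb R$ have a common Lipschitz constant, then for almost every $y$ they are all differentiable at $y$ and

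$$\sup_j|G_j(y+z)-G_j(y+z')|=\sup_j|\nabla G_j(y)^t(z-z')|+o(|z|+|z'|).$$

We begin with sample compression. A *list of order $j$* is a finite collection of tame families of classifiers $\chi_{t,T}$, indexed by an auxiliary parameter $t$ and a tuple $T$ of at most $j$ instances. The list *encodes* a finite labelled sample *at $t$* if some $\chi_{t,T}$, with $T$ taken from the sample, reproduces all the labels. Part (a) below is known [JL10, ADHMS16]. We give a proof because we also need (b).

**Lemma 4.** *Let $Y_t\subseteq W$ and $Y'_t\subseteq\mathbb R^m$ be tame families with $\dim Y_t\le j$ and $\dim Y'_t<j$. For a labelled sample, let $V$ be the set of $w\in Y_t$ consistent with it.*

*(a) There is a list of order $j$ that encodes the sample at $t$ whenever $V\ne\emptyset$.*

*(b) If $j\ge1$, there is a list of order $j-1$ that encodes it at $t$ whenever $\operatorname{dist}(V,Y'_t)=0$.*

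**Proof :**
(Lemma 4) For $j=0$, (a) holds because the sets $Y_t$ have bounded size. Assume (a) for $j-1$.

The set $Y_{t,\eta}=\{w\in Y_t:\operatorname{dist}(w,Y'_t)=\eta\}$ has dimension less than $j$ for $\eta=0$ and for all but finitely many $\eta>0$. Apply the induction hypothesis to these low-dimensional sets, obtaining families $\chi_{t,\eta,T}$. If $\operatorname{dist}(V,Y'_t)=0$, then by tameness $V$ meets either $Y_{t,0}$ or every $Y_{t,\eta}$ with $\eta>0$ small. In the second case a single family and a single $T$ reproduce the labels along a sequence $\eta\to0$. So does the pointwise limit $\lim_{\eta\downarrow0}\chi_{t,\eta,T}$, which exists and is tame. This proves (b) for $j$.

For (a) we may assume that each $Y_t$ is a cell. If $V=Y_t$, use the classifier of a tamely chosen point of $Y_t$. Otherwise $V$ has a boundary point relative to $Y_t$, by connectedness. For some sample point $x$, this point lies on the relative boundary of $\{w\in Y_t:h_w(x)=1\}$, a set of dimension less than $j$. Now apply (b) with auxiliary parameter $(t,x)$. ∎

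After a semialgebraic diffeomorphism, we may assume that $W$ is bounded. Put

$$Z_x=\partial W\cup\partial\{w\in W:h_w(x)=1\},\qquad Z_T=W\cap\bigcap_{x\in T}Z_x .$$

Each $Z_x$ is compact and has dimension less than $m$. On the open set $W\setminus Z_x$, the label $h_w(x)$ is locally constant.

Next we decompose $P$. For $e=0,\dots,n$ in turn, choose a countable union of $e$-dimensional cells in $X$ that captures as much as possible of the mass not yet captured. This produces cells $X_j$ and disjoint Borel sets $X'_j\subseteq X_j$, of total mass one, such that $P|_{X'_j}$ vanishes on tame sets of dimension less than $\dim X_j$. Call $x$ *$k$-common* if $x\in X'_1\cup\dots\cup X'_k$, and *$k$-rare* otherwise. The mass $\tau_k$ of the $k$-rare points tends to zero.

Let $N_k$ be the closure of the set of $w$ for which $\{x\in X_j:w\in Z_x\}$ has dimension $\dim X_j$ for some $j\le k$. It contains $\partial W$, and $\dim N_k<m$ by the fibre formula. Put $U_k=W\setminus N_k$, which is open, and $U=\bigcap_kU_k$. By construction,

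$$P\{x:x\text{ is $k$-common and }w\in Z_x\}=0\qquad\text{for every }w\in U_k.\tag{3}$$

It follows that for each tame $Y\subseteq U_k$ and almost every $j$-tuple $T$ of $k$-common points,

$$\dim(Y\cap Z_T)\le\dim Y-j.\tag{4}$$

Indeed, for almost every $k$-common $x$, the set $Z_x$ misses a fixed countable dense subset of each cell of $Y$. This proves (4) for $j=1$, and we iterate.

A *vertex* of $T\in X^m$ is a point of $Z_T\cap U$.

**Lemma 5.** *For $P^m$-almost every $T=(x_1,\dots,x_m)$, near each vertex of $T$ the sets $Z_{x_i}$ are $C^1$ hypersurfaces with linearly independent normals.*

**Proof :**
(Lemma 5) Fix $j_1,\dots,j_m\le k$ and identify $X_{j_i}$ with an open subset of $\mathbb R^{e_i}$. By Fubini's theorem and the fibre formula, $\prod_iP|_{X'_{j_i}}$ vanishes on tame sets with empty interior. Consider the tame set of $T\in\prod_iX_{j_i}$ for which the conclusion fails at some point $v(T)\in Z_T\cap U_k$, chosen tamely. Suppose that this set has positive measure. Almost every $T$ in it has three properties.

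First, $v$ is defined and $C^1$ near $T$.

Second, $Dv(T)$ has rank $m$, since by (4) the point $v(T)$ avoids the critical values of $v$.

Third, $\Sigma_i=\{(x,w)\in X_{j_i}\times U_k:w\in Z_x\}$ is a $C^1$ hypersurface $\{\psi_i=0\}$, with $d\psi_i\ne0$, near $(x_i,v(T))$. To see this, note that the points of $\Sigma_i$ where this fails form a set of dimension at most $e_i+m-2$. For almost every $x_i$ its fibre has dimension at most $m-2$. By (4), this fibre almost surely misses the intersection of the other $m-1$ sets $Z_{x_l}$.

Differentiating $\psi_i(x_i,v(T))=0$ gives $\partial_x\psi_i\,dx_i=-\partial_w\psi_i\,Dv$. Since $Dv$ is onto and $d\psi_i\ne0$, no $\partial_x\psi_i$ vanishes. The $m$ left-hand sides involve disjoint sets of variables, so they are linearly independent. Hence so are the $\partial_w\psi_i$, contradicting the choice of $v(T)$. ∎

In particular, vertices are almost surely isolated in $Z_T$, and so are bounded in number. Therefore

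$$\nu(A)=\mathop{\mathrm E}_{T\sim P^m}\#(A\cap Z_T\cap U)$$

is a finite measure on $W$. We also regard measures on $W$ as measures on $L_1(P)$, through $w\mapsto h_w$.

Let $R(x,T)$ be the set of local lexicographic maxima of $(\operatorname{dist}(w,Z_x),w_1,\dots,w_m)$ on $Z_T\setminus Z_x$. These maxima are strict, hence countable, hence bounded in number by (F1). Put

$$\lambda_x(A)=\sum_{j=0}^{m-1}\mathop{\mathrm E}_{T\sim P^j}\#(A\cap R(x,T)).$$

This measure is carried by $W\setminus Z_x$, and its mass is bounded uniformly in $x$. The next proof uses the usual union bound for compression schemes [LW86].

**Lemma 6.** *Let $c=10^{-m}$. There are numbers $\rho_k>0$ and finite measures $\alpha^k,\beta^k_x$ on $L_1(P)$ with the following properties. The masses of $\alpha^k$ and $\beta^k=\int\beta_x^k\,dP(x)$ tend to zero. For each $u\in W$, almost every $x$, all $k$ and all $0<\rho\le\rho_k$,*

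$$c\;\le\;I_\rho\big(\nu|_S+\rho\lambda_x|_S+\alpha^k+\rho\beta^k_x,\;h_u\big),\qquad S=\{w:h_w(x)=h_u(x)\}.\tag{5}$$

**Proof :**
(Lemma 6) Fix $k$, and write common and rare for $k$-common and $k$-rare. By (3), if $u\in U_k$ we may discard the common $x$ with $u\in Z_x$. Let $\rho\le1/m$, and draw $x_1,\dots,x_\ell$ independently from $P$, where $\ell=\lceil4/\rho\rceil\le5/\rho$. By (4), almost surely every point of $U_k$ lies on $Z_{x_i}$ for at most $m$ common $x_i$, and any point lying on $m$ of them belongs to $U$.

The *walls* are $N_k$ and the sets $Z_{x'}$ for rare $x'\in\{x,x_1,\dots,x_\ell\}$. Removing them from $W$ leaves an open set $\Omega\subseteq U_k$. If $u\notin\Omega$, put $V=\{u\}$. Otherwise $u\notin Z_x$, and we let $V$ consist of the $w\in\Omega\cap S$ such that

$$\operatorname{dist}(w,Z_x)\ge\operatorname{dist}(u,Z_x),\qquad\text{and for each $i$, either }h_w(x_i)=h_u(x_i)\text{ or }w\in Z_{x_i}.$$

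This set contains $u$ and is closed in $\Omega$. Under either definition, every $h_w$ with $w\in V$ disagrees with $h_u$ on at most $m$ of the $x_i$.

*Case 1: $V$ has positive distance from every wall.* Then $V$ is compact. Let $v$ maximize $(\operatorname{dist}(w,Z_x),w_1,\dots,w_m)$ lexicographically on $V$, and let $T$ consist of the $x_i$ with $v\in Z_{x_i}$. If $|T|=m$, then $v$ is a vertex of $T$. If $|T|<m$, then $v\in R(x,T)$, because a nearby point of $Z_T$ with a larger value would also belong to $V$. In both situations $v\in S$.

*Case 2: $V$ has distance zero from some wall.* Then a single labelling of $x,x_1,\dots,x_\ell$ is realized by points of $V$ arbitrarily near that wall. Apply Lemma 4(b) with $Y_t=W$. If the wall is $Z_{x'}$, this labelling is reproduced by a classifier indexed by the rare point $x'$ and at most $m-1$ further points, from a list independent of $k$. If the wall is $N_k$, the classifier is indexed by at most $m-1$ points, from a list depending on $k$.

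In each case we have found a classifier $g$ among boundedly many candidates determined by $x$ and a tuple $T$ of $j\le m$ sample points. It disagrees with $h_u$ on at most $m$ of the remaining sample points. Given $T$, a particular candidate $g$ does this with probability at most

$$2^m\big(1-d(g,h_u)/2\big)^{\ell-j}\le2^me^{-d(g,h_u)/\rho}.$$

There are at most $5^m\rho^{-j}$ choices of $T$, so

$$c\le\rho^{-m}\sum_{j=0}^m\rho^{m-j}\mathop{\mathrm E}_{T\sim P^j}\sum_{\text{candidates }g}e^{-d(g,h_u)/\rho}.$$

The candidates from Case 1 contribute at most $I_\rho(\nu|_S+\rho\lambda_x|_S,h_u)$.

Call a candidate from Case 2 *full* if its index uses $m$ distinct positions among $x,x_1,\dots,x_\ell$, and *short* otherwise. Give full candidates weight $1$ and short ones weight $\rho_k$. Let $\alpha^k$ be the expected weighted counting measure, summed over $j$, of the candidates whose index does not use $x$. Let $\beta^k_x$ be that of the others. These measures do not depend on $u$ or $\rho$. For $\rho\le\rho_k$, the factor $\rho^{m-j}$ is at most the weight in the first group, and at most $\rho$ times the weight in the second. This gives (5).

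Finally, a full index contains a rare point and comes from a list independent of $k$. Hence $\alpha^k+\beta^k$ has mass at most $C\tau_k+C_k\rho_k$, with $C$ independent of $k$. Choose $\rho_k\le1/m$ so that $C_k\rho_k\to0$. ∎

Call a vertex a *crossing* if it is as in Lemma 5 and, near it, each label $h_w(x_i)$ differs on the two sides of $Z_{x_i}$. In the next proof, the counting in Step 1 is that of the generalized ham-sandwich theorem [SZ10], and Step 3 uses a packing bound of the type in [Hau95].

**Lemma 7.** *(a) The measure $\nu$ is carried by countably many Lipschitz images, in $\overline{\mathcal C}$, of compact subsets of $\mathbb R^m$.*

*(b) If $\mathcal H^m(\mathcal N)=0$, then almost no $T$ has a crossing $v$ with $h_v\in\mathcal N$.*

**Proof :**
(Lemma 7) Consider a rational affine coordinate system in which $O=[-1,1]^m$ lies in $U_k$. Let $A_i^*$ be the set of $x$ for which $Z_x\cap O=\{w\in O:w_i=\gamma_x(w)\}$, where $\gamma_x:O\to(-1,1)$ is independent of $w_i$ and is $\frac12$-Lipschitz in the maximum norm. The sets $A_i^*$ are tame and disjoint. Let $A_i$ be the set of $k$-common points of $A_i^*$.

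For $T\in\prod_iA_i$, the contraction principle shows that $Z_T\cap O$ is a single point $v(T)$. By Lemma 5, for almost every $T$, each vertex arises in this way from one of countably many choices of $k$ and coordinates. So we fix one choice, with all $p_i=P(A_i)>0$, and define

$$F_i(w)=P\{x\in A_i:\gamma_x(w)\le w_i\},\qquad F=(F_1,\dots,F_m),\qquad Q=\prod_i(0,p_i).$$

By (3), $F$ is continuous on $O$, and for each $w$ the law of $\gamma_x(w)$ on $A_i$ has no atoms.

*Step 1: if the $x_i\sim P(\cdot\mid A_i)$ are independent, then $F(v(T))$ is uniform on $Q$.* Draw $\ell$ points from each $A_i$. By (4), the resulting $\ell^m$ tuples almost surely give distinct points $v$. Define the $i$-th rank of $v$ to be the number of drawn $x\in A_i$ with $\gamma_x(v)\le v_i$. It lies in $\{1,\dots,\ell\}$.

For two such points $v\ne v'$, take $i$ maximizing $|v_i-v'_i|$, say with $v'_i>v_i$. Then $v'_i-\gamma_x(v')>v_i-\gamma_x(v)$ for all $x\in A_i$. Every point counted for $v$ is therefore counted for $v'$, while the point of $A_i$ defining $v'$ is not counted for $v$. So the rank vector is an injection, and hence a bijection, onto $\{1,\dots,\ell\}^m$.

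By exchangeability, the rank vector of the first tuple $T$ is uniformly distributed. By the law of large numbers, its $i$-th entry divided by $\ell$ tends to $F_i(v(T))/p_i$. This proves the claim.

*Step 2: $F^{-1}(R)$ is nonempty and connected for each box $R=\prod_i[a_i,b_i]\subseteq Q$.* The set of $t$ with $a_i\le P\{x\in A_i:\gamma_x(w)\le t\}\le b_i$ is an interval $[q_i^-(w),q_i^+(w)]\subseteq(-1,1)$. Its endpoints are $\frac12$-Lipschitz in $w$. Thus $F^{-1}(R)$ consists of the fixed points of the contractions

$$w\mapsto\big((1-t_i)q_i^-(w)+t_iq_i^+(w)\big)_{i\le m},\qquad t\in[0,1]^m.$$

The fixed point depends continuously on $t$, which proves the claim. Taking $R=\{y\}$ and $t=0$ also gives a Borel map $s:Q\to O$ with $F(s(y))=y$.

*Step 3: the functions $f_x(y)=h_{s(y)}(x)$, $x\in X$, have uniformly bounded variation on $Q$.* Let $\Gamma_x=F(Z_x\cap O)$, a compact set. If a box $R$ misses $\Gamma_x$, then $h_w(x)$ is constant on $F^{-1}(R)$ by Step 2. So $f_x$ is locally constant outside $\Gamma_x$.

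To bound the size of $\Gamma_x$, consider the tame class in which $h'_w(x')=1$ exactly when $x'\in A_i^*$ and $\gamma_{x'}(w)\le w_i$ for some $i$. For a classifier $\chi$ write $F(\chi)=(\int_{A_i}\chi\,dP)_i$, so that $|F(w)-F(\chi)|_\infty\le d(h'_w,\chi)$. Apply Lemma 4(a) to this class and the sets $Z_x\cap O$. Every sample of size $\ell\ge2m$ labelled by $h'_w$, with $w\in Z_x\cap O$, is then encoded. The union bound gives

$$1\le\sum_{j=0}^{m-1}\ell^j\mathop{\mathrm E}_{T\sim P^j}\sum_{\chi}e^{-\ell|F(w)-F(\chi_{x,T})|_\infty/2}.$$

Sum this over a $1/\ell$-separated set of values $F(w)$. For each $\chi_{x,T}$ the exponentials have bounded sum, so the set has $O(\ell^{m-1})$ elements. Hence the $r$-neighbourhood of $\Gamma_x$ has volume $O(r)$ as $r\to0$, uniformly in $x$.

If $f_x(y)\ne f_x(y+z)$, then $y$ is within $|z|$ of $\Gamma_x$. Therefore $\int_{Q\cap(Q-z)}|f_x(y+z)-f_x(y)|\,dy=O(|z|)$, as required.

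*Step 4: conclusion.* Put $\Psi(y)=h_{s(y)}$ and $\sigma=\int|Df_x|\,dP(x)$, a finite measure on $Q$. Integrate the Poincaré inequality for $f_x$ over $x$. For each ball $B\subseteq Q$ of radius $r$, on which $\Psi$ has mean $\Psi_B$, this gives

$$\int_B\|\Psi(y)-\Psi_B\|_1\,dy\le Cr\,\sigma(B).$$

Telescoping over dyadic balls yields

$$d(\Psi(y),\Psi(y'))\le C|y-y'|\big(\sigma^*(y)+\sigma^*(y')\big)$$

for Lebesgue points $y,y'$ whose distance is small compared with their distance from $\partial Q$. Here $\sigma^*$ is the Hardy–Littlewood maximal function of $\sigma$, which is finite almost everywhere. So almost all of $Q$ is covered by countably many compact sets on which $\Psi$ is Lipschitz.

Each $\Gamma_x$ is null. By Fubini's theorem, almost every $y$ lies outside $\Gamma_x$ for almost every $x$. For such $y$, Step 2 gives $h_w=\Psi(y)$ in $L_1(P)$ for all $w\in F^{-1}(y)$. Together with Step 1, this proves (a).

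For (b), keep in $A_i$ only those $x$ whose label differs on the two sides of $Z_x$ in $O$. Step 1 is unaffected, and now $|F_i(w)-F_i(w')|\le d(h_w,h_{w'})$ by (3). So $F\{w\in O:h_w\in\mathcal N\}$ is Lebesgue-null, and Step 1 gives (b). ∎

The next lemma is where (1) enters. The idea that metric differentiation makes an $L_1$-valued map locally monotone is from [CK10].

**Lemma 8.** *Let $M=\Psi(E)\subseteq\overline{\mathcal C}$, where $E\subseteq\mathbb R^m$ is compact and $\Psi$ is bi-Lipschitz. For $h\in M$, let $\Delta_q(r)$ be the supremum of $\Delta(J)$ over sets $J$ of at most $q$ points of $M$ at distance less than $r$ from $h$. For $\mathcal H^m$-almost every $h\in M$ there is $\theta_0\le2m$ such that*

$$\sup_q\limsup_{r\to0}\frac{\Delta_q(r)}r\;\le\;\theta_0\;\le\;\sup_q\liminf_{r\to0}\frac{\Delta_q(r)}r.\tag{6}$$

**Proof :**
(Lemma 8) Take increasingly fine finite partitions $\mathcal P_k$, $k\ge1$, that generate the Borel sets of $X$. Put $G_A(y)=\int_A\Psi(y)\,dP$. The functions $\sum_{A\in\mathcal P_k}\pm G_A$, over all $k$ and all signs, have a common Lipschitz constant on $E$. By martingale convergence, the supremum of their increments between $y$ and $y'$ is $d(\Psi(y),\Psi(y'))$.

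Extend these functions and the $G_A$ to $\mathbb R^m$ with the same Lipschitz constant. Let $h=\Psi(y)$, where $y$ is a density point of $E$ at which (F3) applies. Gradients at $y$ are determined by values on $E$. Hence, with $a_A=\nabla G_A(y)$, the seminorms $\|z\|_k=\sum_{A\in\mathcal P_k}|a_A^tz|$ increase to a seminorm $\|z\|$ satisfying

$$d(\Psi(y+z),\Psi(y+z'))=\|z-z'\|+o(|z|+|z'|)\qquad(y+z,\;y+z'\in E).$$

This is a norm, because $\Psi$ is bi-Lipschitz and $y$ is a density point. Let $K$ be its unit ball. Proposition 1 gives

$$\theta_k:=2\sum_{A\in\mathcal P_k}\sup_{z\in K}|a_A^tz|\le2m,$$

and we put $\theta_0=\sup_k\theta_k$.

For finite $J$, let $g_A^+$ and $g_A^-$ be members of $J$ with the largest and smallest integral over $A$. Put $\omega_k(J)=\sum_{A\in\mathcal P_k}\int_A(g_A^+-g_A^-)\,dP$. Then

$$0\le\Delta(J)-\omega_k(J)\le\sum_{g,g'\in J}\Big(d(g,g')-\sum_{A\in\mathcal P_k}\Big|\int_A(g-g')\,dP\Big|\Big).\tag{7}$$

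The lower bound is immediate. For the upper bound, integrate

$$\max_Jg-\min_Jg\le g_A^+-g_A^-+\sum_{g\in J}\big((g-g_A^+)_++(g_A^--g)_+\big)$$

over $A$, and use the identity $2\int_Af_+=\int_A|f|-|\int_Af|$, valid when $\int_Af\le0$.

A point $\Psi(y+rz)$ within distance $r$ of $h$ has $z$ bounded, and hence $\|z\|\le1+o(1)$. So (7) gives

$$\limsup_{r\to0}\Delta_q(r)/r\le\theta_k+q^2\max_{z\in2K}\big(\|z\|-\|z\|_k\big).$$

The last term tends to zero as $k\to\infty$ by Dini's theorem. This proves the first inequality in (6).

For the second, fix $k$ and $0<t<1$, and let $z_A$ maximize $a_A^tz$ on $K$. The set $E$ has points within $o(r)$ of each $y\pm rtz_A$. For small $r$, their images lie within distance $r$ of $h$ and form a set $J$ with $\omega_k(J)\ge(t\theta_k-o(1))r$. Now use (7), and take the supremum over $t$ and $k$. ∎

**Proof :**
(Theorem 2) Put $\lambda=\int\lambda_x\,dP(x)$. Dropping the restriction to $S$ in (5) and integrating over $x$ gives, for every $h\in\mathcal C$ and $\rho\le\rho_k$,

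$$c\le I_\rho(\nu+\alpha^k,h)+\rho I_\rho(\lambda+\beta^k,h).$$

By (F2) and (2), it follows that $\operatorname{den}(\nu,h)\ge c/m!$ for $\mathcal H^m$-almost every $h\in\mathcal C$. By (F2) again, almost every $h\in\mathcal C$ lies in one of the Lipschitz images of Lemma 7(a). By (F3), it suffices to treat almost every $h\in\mathcal C\cap M$, for a fixed $M$ as in Lemma 8.

We need one more sequence of measures. Enumerate the pairs $(B_j,s_j)$ consisting of a rational open ball $B_j\subseteq W$ and a label $s_j\in\{0,1\}$. Put

$$L_j=\{x:h_w(x)=s_j\text{ for all }w\in B_j\}.$$

The rectangles $L_j\times B_j$ cover $\{(x,w):w\in W\setminus Z_x\}$, which carries the finite measure $P(dx)\lambda_x(dw)$. Restrict this measure to the complement of the first $k$ rectangles, and let $\mu^k$ be its marginal on $W$. The mass of $\mu^k$ tends to zero.

By (F2) we may assume that $h$ satisfies (6), that $\nu\{g:d(g,h)\le t\}\le bt^m$ for some $b>0$ and all $t>0$, and that

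$$\operatorname{den}(\nu|_{M^c},h)=0,\qquad\inf_k\operatorname{den}(\alpha^k+\beta^k+\mu^k,h)=0.\tag{8}$$

Since $M\subseteq\overline{\mathcal C}$ and our balls are open, $\Delta(B(h,r))\ge\Delta_q(r)$ for every $q$. Hence $\liminf_{r\to0}\Delta(B(h,r))/r\ge\theta_0$, and it remains to prove the matching upper bound.

Fix a parameter representing $h$, and put $S_x=\{w:h_w(x)\ne h(x)\}$. Take $\epsilon\in(0,1)$ so small that

$$b\int_{1/\sqrt\epsilon}^\infty e^{-t}(t+1/\epsilon)^m\,dt\le c/4.\tag{9}$$

Take $\delta>0$ with $m!\,e^{1/\epsilon}\delta<c/4$, and then $k$ with $\operatorname{den}(\alpha^k+\beta^k+\mu^k,h)\le\delta$. For small $r$ set

$$\rho=\epsilon r,\qquad r'=(1+\sqrt\epsilon)r,\qquad W_r=\{w:h_w\in M,\ d(h_w,h)<r'\}.$$

Choose countably many $h_u\in B(h,r)$ such that $D_r=\bigcup_u\{h_u\ne h\}$ has probability $\Delta(B(h,r))$. For almost every $x\in D_r$, inequality (5) holds with $S=S_x$ for one of these $u$. Moreover,

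$$e^{-d(g,h_u)/\rho}\le\min\big(1,\;e^{1/\epsilon}e^{-d(g,h)/\rho}\big).$$

By (9), the part of $\nu$ at distance at least $r'$ from $h$ contributes at most $c/4$ to (5). By (2), (8) and the choice of $k$, the measures $\nu|_{M^c}$ and $\alpha^k$ together contribute at most $c/4$ once $r$ is small. Both bounds are uniform in $x$ and $u$. So almost every $x\in D_r$ belongs to one of the sets

$$D'_r=\{x:\nu(W_r\cap S_x)\ge c\rho^m/4\},\qquad D''_r=\{x:\rho\,e^{1/\epsilon}I_\rho(\lambda_x|_{S_x}+\beta^k_x,h)\ge c/4\}.$$

Consider $D'_r$, assuming that it is nonempty. We have $\nu(W_r)\le b(2r)^m$. Therefore a hypothesis drawn from the normalized measure $\nu|_{W_r}$ disagrees with $h$ at any given $x\in D'_r$ with probability at least $p=c\epsilon^m/(2^{m+2}b)$. This bound does not depend on $r$. Drawing $q$ such hypotheses independently and adding $h$ gives

$$\big(1-(1-p)^q\big)P(D'_r)\le\Delta_{q+1}(r').$$

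Letting $r\to0$ and then $q\to\infty$, we obtain from (6)

$$\limsup_{r\to0}P(D'_r)/r\le(1+\sqrt\epsilon)\theta_0.\tag{10}$$

For $D''_r$, Markov's inequality gives

$$\frac{P(D''_r)}r\le\frac{4\epsilon e^{1/\epsilon}}c\Big(I_\rho(\beta^k+\mu^k,h)+\sum_{j\le k}\int_{L_j}I_\rho(\lambda_x|_{S_x\cap B_j},h)\,dP(x)\Big).$$

The $j$-th integrand vanishes unless $x$ lies in $L'_j=\{x\in L_j:h(x)\ne s_j\}$. If $P(L'_j)=0$, the integral is zero. Otherwise $d(h_w,h)\ge P(L'_j)>0$ for every $w\in B_j$, so the integral is $O(\rho^{-m}e^{-P(L'_j)/\rho})$ and tends to zero. Hence, by (2),

$$\limsup_{r\to0}P(D''_r)/r\le4\epsilon e^{1/\epsilon}m!\,\delta/c.\tag{11}$$

Add (10) and (11), let $\delta\to0$, and then let $\epsilon\to0$. This shows that $\theta(h)=\theta_0\le2m$. ∎

**Proof :**
(Corollary 3) By Theorem 2 and Lemma 7(b), for almost every $T$ we have $\theta(h_v)\le2m$ at every crossing $v$ of $T$.

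(a) Write halfspaces as $\{x:a^tx+a_0\ge0\}$, with $(a,a_0)$ on the unit sphere of $\mathbb R^{m+1}$. Remove the point $(0,1)$ and identify the rest with an open cube $W$ by a semialgebraic diffeomorphism. The constant classifiers are limits of halfspaces, so including or omitting them does not affect $\theta$.

No hyperplane has positive mass, so the proof of (4) applies to every tame $Y\subseteq W$ and to $T\sim P^j$. Thus $Z_T$ almost surely misses every $N_k$ when $T\sim P^m$. The points of $T$ are also almost surely affinely independent. The two halfspaces whose boundary passes through them are then crossings of $T$.

(b) We may restrict attention to the interior of $W$. Let $H=\{(x,w):h_w(x)=1\}$. Let $\Sigma$ be the tame set of points near which $\partial H$ is a $C^1$ hypersurface $\{\psi=0\}$, with $d\psi\ne0$ and with different labels on its two sides. By (F1) and the Gauss–Green formula, the distributional gradient of $1_H$ is a unit normal times surface measure on $\Sigma$.

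The points of $\Sigma$ with $\partial_x\psi=0$ are critical for the projection to $W$, so they lie over a null set of parameters. We claim also that, for almost every $w$, the vectors $\partial_w\psi$ at the points $(x,w)\in\Sigma$ span $\mathbb R^m$. Otherwise, by tameness, on some open set there is a nonvanishing $C^2$ vector field $\xi(w)$ orthogonal to all of them. The distributional derivative of $1_H$ along $(0,\xi)$ then vanishes. In flow-box coordinates $1_H$ is almost everywhere independent of the flow coordinate, which contradicts injectivity.

So for almost every $w$ there are points $(x_i,w)\in\Sigma$, $i\le m$, with the $\partial_w\psi_i$ independent and every $\partial_x\psi_i\ne0$. Near $(x_1,\dots,x_m)$, the equations $\psi_i(x'_i,v)=0$ define a $C^1$ submersion $T'\mapsto v(T')$ onto a neighbourhood of $w$. The point $v(T')$ is a crossing unless it lies in the null set $\bigcup_kN_k$.

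Under a submersion, a subset of the image with positive Lebesgue measure has a preimage of positive Lebesgue measure, and hence here of positive $P^m$-measure. The exceptional parameters in this neighbourhood therefore form a null set. Countably many such neighbourhoods cover almost all of $W$. ∎

**Remark 9.** The constant $2m$ is attained. Let $P$ be uniform on $[0,1]$, and let $h_w$ indicate $\prod_i(x-w_i)\ge0$, with $w_i\in(\frac{i-1}m,\frac im)$. Then $d(h_w,h_{w'})=\|w-w'\|_1$ and $\theta=2m$ everywhere. This is the example of Remark 2 in [Mah11].

The exceptional set cannot be removed. For intervals $[w_1,w_2]$ under the same $P$, the empty interval has $\Delta(B(h,r))=1$ for all $r>0$. It is represented by all $w_1>w_2$, so injectivity is also needed in Corollary 3(b).

Nor can tameness be replaced by its consequence that there are $O(\ell^m)$ labellings of $\ell$ points. Spread masses $\delta$ and $1-\delta$ uniformly over $[0,1)\times\{0\}$ and $[0,1)\times\{1\}$. Take all sets $[0,s)\times\{0\}$, together with the sets $([0,s)\times\{0\})\cup([s,s')\times\{1\})$ for dyadic intervals $[s,s')$. This class has $O(\ell)$ labellings, because dyadic intervals are nested or disjoint. The sets of the first kind form a segment of positive length, and at its interior points $\Delta(B(h,r))\ge2r/\delta$ for small $r$.
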